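# Weak-Force Navigation to a Distant Target in Disordered Gridworlds: The Value of a Map and the Value of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can a noisy navigator cross a disordered medium if it knows the medium, and how much of this advantage can it earn on the way? We answer both questions for the planar gridworld with independent random traps, in the limit where first the target recedes to infinity and then the bias $\epsilon$ tends to zero. At fixed trap concentration and strength, a map shortens the mean first-passage time by a fraction of order $\epsilon\sqrt{\log(1/\epsilon)}$ in every direction off the lattice axes. We find the exact coefficient. A navigator with no map and no sensor, which only remembers its own trajectory, gains the same order in a single trip. Along the lattice diagonals it recovers a universal fraction of the value of the map, given by a Brownian functional and lying between $0.67$ and $0.71$. One formula covers all sensor ranges and extends to a regime of dilute, deep traps. With a map, the optimal action at most sites is a threshold on the Coulomb field of the traps. The resulting change of policy is of order one and depends on neither the concentration nor the strength of the traps.

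***Introduction—*** A colloid, a cell or a small robot must steer through surroundings that are both noisy and irregular. Dynamic programming finds the best policy when the surroundings are known. Otherwise the navigator has to learn while it moves. This is a classical problem for shortest paths [2], and simulated agents that sense only their own motion have been seen to build maps in their memory [3]. Assessing such agents requires two benchmarks: the optimum with a map and the optimum without one.

Bilaï Biloa and Pierre-Louis [1] recently proposed a minimal setting for these questions, a steered random walk among random traps. They introduced a density of change, which measures how the traps, or knowledge of them, modify the optimal policy. In a finite box at weak force, a first-order rule [4] and a Gaussian approximation led them to a peak at concentration $c_d=1/(R+1)$, where $R$ is the trap strength. Their expansion is made around the unforced hitting time, which is infinite on the whole lattice. It therefore does not reach distant targets at a given force.

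For distant targets, homogenization theory gives effective travel costs in related continuum models [5,6], but rarely their values. Explicit results exist for one-dimensional controlled walks with exponential costs [7] and for dilute defects without noise [8]. Limit values exist for lattice decision processes with deterministic moves and known payoffs [9].

Here we solve the model of [1] on the infinite lattice, to leading order in the force, for navigators with memory and any sensor range. The optimum is taken over all strategies, including those that explore on purpose. With a map we also determine the optimal policy and its density of change. The supporting lemmas are proved in the Supplemental Material (SM) below.

***Model—*** In [1], a particle on the square lattice jumps along the unit vector $e$ at a rate proportional to $\tau_x^{-1}\exp(Fd\,a\cdot e/2k_BT)$. Here $F$ is the force, $d$ is the lattice constant, and the action $a$ is one of the four lattice directions. Independently at each site, $\tau_x=R$ with probability $c_d$ and $\tau_x=1$ otherwise.

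We change coordinates by $(i,j)\mapsto(i+j,i-j)$. The lattice becomes $\Lambda=\{x\in\mathbb Z^2:x_1+x_2\text{ even}\}$, and steps and actions lie in $\{\pm1\}^2$. Under action $a$, the step $e$ has probability
$$
\tfrac14(1+\epsilon a_1e_1)(1+\epsilon a_2e_2),\qquad \epsilon=\tanh(Fd/4k_BT). \tag{1}
$$
The total jump rate does not depend on $a$. In suitable units, the wait at the $k$th position $X_k$ is $\tau(X_k)\eta_k$, with independent mean-one exponential variables $\eta_k$.

We allow any i.i.d. field $\tau$, with mean $m$ and standard deviation $\sigma$, whose law may depend on $\epsilon$. Put $\ell=\log(1/\epsilon)$. We assume that, for a constant $C_0$,
$$
1\le\tau\le C_0\sigma^2,\qquad m\le C_0,\qquad \frac{\log\sigma}{\ell}\to\beta\in[0,1)\quad(\epsilon\to0). \tag{2}
$$
Every fixed pair $0<c_d<1$, $R>1$ satisfies (2) with $\beta=0$. Dilute deep traps, with $R=\epsilon^{-2\beta}$ and $c_dR$ a positive constant, satisfy it for $0<\beta<1$. We write
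$$
\omega=\tau-m,\qquad b=\sigma\sqrt{2\ell/\pi},
$$
so that $\sigma/b\to0$ and $\epsilon b\to0$.

The navigator knows the target and the law of $\tau$. An *$r$-strategy* chooses the action $a_k$ using the positions and waiting times up to index $k$, an independent random seed, and the values $\tau_z$ at all sites with $|z-X_j|<r$ for some $j\le k$. Thus $r=\infty$ means a full map, and $r=0$ means no sensor at all. Start at $0$ and let $N$ be the number of steps needed to hit $x$. The optimal mean first-passage time, averaged over disorder, is
$$
T_r(x)=\inf_{r\text{-strategies}}\mathbb E\sum_{k<N}\tau(X_k).
$$

Throughout, $n$ measures the distance to the target, and $o(1)$ denotes a quantity with $\lim_{\epsilon\to0}\limsup_{n\to\infty}|o(1)|=0$. Constants $C,c>0$ do not depend on $\epsilon$, $n$ or the strategy. Constants in $O_\epsilon(\cdot)$ do not depend on $n$ or the strategy.

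***Optimal policies—*** Let $N_h(x)$ be the least expected number of steps needed for the displacement $x$. This is the optimal time in the homogeneous medium.

**Lemma 1.** *We have $N_h(x)=|x|_\infty/\epsilon+O_\epsilon(|x|^{1/2})$ and $N_h(x)\le2\epsilon^{-2}|x|_\infty$. For a target at the origin, the unique homogeneous optimal action at a site with $x_1x_2\ne0$ is $-(\operatorname{sgn}x_1,\operatorname{sgn}x_2)$.*

A navigator that ignores the traps and its waiting times can do no better than $mN_h(x)$. To describe the improvement on this baseline, let $r=r(\epsilon)\in[0,\infty]$ satisfy
$$
\min\{1,\ \log(r\vee1)/\ell\}\to\gamma\in[0,1]. \tag{3}
$$
Let $B$ be a standard planar Brownian motion and $Z$ an independent standard normal variable. Define
$$
V=1-\beta-\int_{\beta\vee\gamma}^1\exp\Big(-\frac{|B_{1-u}|^2}{2(u-\gamma)}\Big)du,\qquad Y=\sqrt V\,Z, \tag{4}
$$
$$
\Psi(s)=\inf_{p\in\mathbb R}\big\{\mathbb E|Y+p|-ps\big\}.
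$$
Since $V>0$ almost surely, $Y$ has a positive density. For $|s|<1$ the infimum is positive, and it is attained only at the solution $p(s)$ of $\mathbb E\operatorname{sgn}(Y+p)=s$. Also $\Psi(\pm1)=0$.

**Theorem 1.** *Assume (2) and (3). If $x^n\in\Lambda$ and $x^n/n\to(1,s)$ with $|s|\le1$, then, as first $n\to\infty$ and then $\epsilon\to0$,*
$$
\frac{T_r(x^n)}{n}=\frac m\epsilon-\sigma\sqrt{\frac2\pi\log\frac1\epsilon}\;\big(\Psi(s)+o(1)\big). \tag{5}
$$

By symmetry this covers all directions. The value $s=0$ is a diagonal of the original lattice, and $s=\pm1$ are its axes.

With a map, $V=1-\beta$. If $\Phi$ is the standard normal distribution function, then
$$
p(s)=\sqrt{1-\beta}\;\Phi^{-1}\big(\tfrac{1+s}2\big),\qquad \Psi(s)=2\sqrt{1-\beta}\;\Phi'\Big(\Phi^{-1}\big(\tfrac{1+s}2\big)\Big). \tag{6}
$$

For a fixed trap law and $s=0$, the time saved without a sensor, divided by the time saved with a map, tends to
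$$
\kappa=\mathbb E\Big[\int_0^1\Big(1-e^{-|B_{1-u}|^2/(2u)}\Big)du\Big]^{1/2},\qquad 0.67<\kappa<0.71. \tag{7}
$$
The square root is inside the expectation. The numerical bounds are proved in SM 3.

***Density of change—*** Now place the target at the origin and give the navigator the map. At a site with a unique homogeneous action, the density of change $\rho(x)$ of [1] is the probability that the optimal action differs from it, ties being broken uniformly. By Lemma 1 the other sites have density zero.

Consider the sector $x_1<-|x_2|$, from which the target is seen in direction $(1,s)$ with $s=s(x)=x_2/x_1$. Define the truncated Coulomb field of the traps,
$$
\mathcal E^0(x)=\frac2\pi\sum_{0<|z-x|\le1/\epsilon}\omega_z\,\frac{x-z}{|x-z|^2}.
$$

**Theorem 2.** *Assume (2), and let $\mathcal R$ be a closed rectangle of positive area in this sector. Choose $x$ uniformly in $n\mathcal R\cap\Lambda$, independently of $\tau$. As first $n\to\infty$ and then $\epsilon\to0$, with probability $1-o(1)$ the optimal action at $x$ is unique and equals*
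$$
\Big(1,\ \operatorname{sgn}\big[\mathcal E^0_2(x)+b\,p(s(x))\big]\Big), \tag{8}
$$
*with $p$ given by (6). The average over $x$ of $\big|\rho(x)-\tfrac12(1-|s(x)|)\big|$ is $o(1)$.*

In the original coordinates $(i,j)$, the limiting density of change is
$$
\rho=\frac{\min(|i|,|j|)}{|i|+|j|}.
$$

***Weak-force expansion—*** The proof rewrites the excess travel time as work done against the Coulomb field. Only the known part of this field can be exploited, and we show that an efficient navigator cannot alter its distribution.

*The field.* Define
$$
Pf(x)=\tfrac14\sum_ef(x+e),\quad \nabla_if(x)=\tfrac14\sum_ee_if(x+e),\quad \nabla_{12}f(x)=\tfrac14\sum_ee_1e_2f(x+e).
$$
The transition operator of action $a$ is $P_a=P+\epsilon a\cdot\nabla+\epsilon^2a_1a_2\nabla_{12}$. The potential kernel $\mathfrak a$ of simple random walk satisfies $(P-1)\mathfrak a=\mathbf 1_{\{0\}}$ and $\mathfrak a(z)=\frac2\pi\log|z|+k_0+O(|z|^{-2})$ for a constant $k_0$ [10, Sec. 4.4].

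Let $L$ be the least even integer that is at least $1/\epsilon$. Fix a smooth radial function $\vartheta$ that equals $1$ on the disc of radius $1/2$ and vanishes outside the unit disc. Put
$$
g(z)=\big(\tfrac2\pi\log L+k_0-\mathfrak a(z)\big)\vartheta(z/L),\qquad \nu=\mathbf 1_{\{0\}}-(1-P)g,\qquad h=-\nabla g.
$$
The function $\nu$ vanishes unless $L/2-2\le|z|\le L+2$, where it is $O(L^{-2})$. Taylor expansion gives
$$
\|g\|_2\le CL,\quad\|\nu\|_2\le \frac CL,\quad\|\nabla_{12}g\|_2\le C,\quad |h(z)|\le\frac C{1+|z|}, \tag{9}
$$
and $h(z)=\frac2\pi z/|z|^2+O(|z|^{-2})$ for $0<|z|\le L/4$.

Let $\phi=g*\omega$, $\psi=\nu*\omega$ and $\mathcal E=h*\omega$. Then $\mathcal E-\mathcal E^0$ is $O(\sigma)$ in $L^2$. For every action $a$,
$$
\omega=(1-P_a)\phi-\epsilon\,a\cdot\mathcal E+\psi+\epsilon^2a_1a_2\nabla_{12}\phi. \tag{10}
$$

*Lingering.* A navigator could stay in a rare region where these fields are atypical. To do so it must push backwards. We keep track of this with a queue:
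$$
Q_0=0,\qquad Q_{k+1}=(Q_k+\delta-a_{k,1})_+,\qquad \delta=1/(2C_0).
$$
Its increments are at most $2$ in size, and
$$
Q_{k+1}-Q_k\le(1-a_{k,1})-(1-\delta)\mathbf 1_{Q_{k+1}>0}.
$$
Let $\mathcal G_k$ be generated by $\tau$, the seed and $(X_j,\eta_j)_{j\le k}$. Summing the last inequality up to a stopping time $N$ of finite mean gives
$$
\mathbb E\,\#\{k\le N:Q_k>0\}\le\frac D{1-\delta},\qquad D:=\mathbb E\sum_{k<N}(1-a_{k,1}). \tag{11}
$$

Tile $\Lambda$ by boxes $I$ of side $L$. Call a field $W$ *local* if $W(x)$ is a fixed bounded function of $(\tau_{x+z})_{|z|\le2L}$. Set
$$
\overline W_I=\frac1{|I|}\sum_{x\in I}W(x)^2,\qquad \|W\|_*=\big(\mathbb E\,\overline W_I^{\,5}\big)^{1/10}.
$$

**Lemma 2.** *(a) Let $W\ge0$ be local and $\theta\in\{1,3/2\}$. For every strategy and every stopping time $N$ of finite mean,*
$$
\mathbb E\sum_{k<N}\mathbf 1_{Q_k\le2L^2}\,W(X_k)^\theta\le C\|W\|_*^\theta\,\mathbb EN+O_\epsilon(1),
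$$
*where the last term may depend on $W$.*

*(b) If $f$ is supported in $|z|\le2L$, then $\|f*\omega\|_*\le C\sigma\|f\|_2$.*

*What the navigator knows.* Let $K_k$ be the set of sites at distance less than $r\vee1$ from $\{X_0,\dots,X_k\}$. Let $\mathcal F_k$ be generated by the seed, $(X_j,\eta_j)_{j\le k}$ and $\tau|_{K_k}$. The action $a_k$ is $\mathcal F_k$-measurable.

Given the seed and the $\eta_j$, the probability of a prescribed path of $k$ steps depends on $\tau$ only through the corresponding set $K_k$. Hence, given $\mathcal F_k$, the variables outside $K_k$ keep their original law, and
$$
Y_k:=\frac1b\,\mathbb E[\mathcal E(X_k)\mid\mathcal F_k]=\frac1b\sum_{z\in K_k}h(X_k-z)\,\omega_z .
$$

Put $M=\lfloor n/\epsilon\rfloor$. A family of $r$-strategies, indexed by $(\epsilon,n)$, is *direct* if $\mathbb E\sum_{k<M}(1-a_{k,1})=o(M)$.

**Lemma 3.** *There is an estimate $\tilde Y_k$, computed from the navigator's observations and equal to $Y_k$ when $r>0$, such that every direct family satisfies*
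$$
\frac1M\,\mathbb E\sum_{k<M}\big(|\tilde Y_k-Y_k|\wedge1\big)=o(1),\qquad
\mathbb E\,\Big|\frac1M\sum_{k<uM}G(Y_{k,i})-u\,\mathbb EG(Y)\Big|=o(1).
$$
*Here $i\in\{1,2\}$, $0<u\le1$, and $G$ is any bounded function with finitely many discontinuities. The second relation also holds for $\tilde Y$.*

*The cost identity.* Consider a strategy that hits $x=x^n$ at a time $N$ of finite mean. Optional stopping gives
$$
\epsilon\,\mathbb E\sum_{k<N}a_k=x,\qquad\text{so that}\qquad \mathbb EN=x_1/\epsilon+D. \tag{12}
$$
Let $\chi_k=(1-Q_k/L^2)_+$. Evaluate (10) at $(X_k,a_k)$, multiply by $\chi_k$, and sum over $k<N$. The first term has expectation
$$
\mathbb E\sum_{k<N}\chi_k\big(\phi(X_k)-\phi(X_{k+1})\big)=\mathbb E\sum_{1\le k<N}(\chi_k-\chi_{k-1})\phi(X_k)+O_\epsilon(1).
$$
We have $|\chi_k-\chi_{k-1}|\le2L^{-2}\mathbf 1_{Q_k\le2L^2}$. By Lemma 2 and (9), this term and the last two terms of (10) contribute $O(\epsilon\sigma)\mathbb EN+O_\epsilon(1)$. In the remaining term we condition on $\mathcal F_k$. With $\mathcal W=\mathbb E\sum_{k<N}\chi_k\,a_k\cdot Y_k$, the result is
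$$
\mathbb E\sum_{k<N}\tau(X_k)=\frac{mx_1}\epsilon+\Big[mD+\mathbb E\sum_{k<N}(1-\chi_k)\omega(X_k)\Big]-\epsilon b\,\mathcal W+O(\epsilon\sigma)\mathbb EN+O_\epsilon(1). \tag{13}
$$
Since $\omega\ge1-m$ and $(m-1)/(1-\delta)\le m-\frac12$, Eq. (11) shows that the bracket lies between $D/2$ and $O_\epsilon(D)$. Conditional Jensen's inequality and Lemma 2 also give
$$
\mathbb E\sum_{k<N}\chi_k|Y_k|^{3/2}\le C\,\mathbb EN+O_\epsilon(1). \tag{14}
$$

Suppose now that $D=o(M)$. Continue the strategy after time $N$ with the action $(1,1)$. This gives a direct family. The process
$$
\mathcal M_k=X_{k,1}-\epsilon\sum_{j<k}a_{j,1}
$$
is a martingale with increments bounded by $2$. On $\{N\le M\}$ we have $x_1\le\epsilon N+\max_{k\le M}|\mathcal M_k|$. Doob's inequality gives $\mathbb E(M-N)_+=o(M)$, and then (12) gives $\mathbb E|N-M|=o(M)$.

Let $[y]_A$ denote $y$ clipped to $[-A,A]$. By (14), clipping both components of $Y_k$ changes $\mathcal W/M$ by $O(A^{-1/2})+o(1)$. After clipping, we may replace $N$ by $M$, and by (11) we may replace $\chi_k$ and $a_{k,1}$ by $1$. The first component then averages to zero by Lemma 3, because $Y$ is symmetric. For each fixed $A$ we obtain, using (12) for the second relation,
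$$
\frac{\mathcal W}M=\frac1M\mathbb E\sum_{k<M}a_{k,2}[Y_{k,2}]_A+O(A^{-1/2})+o(1),\qquad \frac1M\mathbb E\sum_{k<M}a_{k,2}=s+o(1). \tag{15}
$$

*Proof of Theorem 1, lower bound.* Take strategies whose cost is within $1$ of $T_r(x^n)\le mN_h(x^n)$. They have $\mathbb EN<\infty$ because $\tau\ge1$. Lemma 1, (13) and (14) give
$$
D/2\le C\epsilon b\,(x_1/\epsilon+D)+O_\epsilon(\sqrt n).
$$
Since $\epsilon b\to0$, we get $D=o(M)$, so (15) applies. For every $p$,
$$
a_{k,2}[Y_{k,2}]_A\le\big|[Y_{k,2}]_A+p\big|-p\,a_{k,2}.
$$
Apply Lemma 3, let $A\to\infty$, and minimize over $p$. This gives $\mathcal W/M\le\Psi(s)+o(1)$. The bracket in (13) is nonnegative and $\sigma=o(b)$, so the lower bound in (5) follows.

*Proof of Theorem 1, upper bound.* For $|s|=1$ the homogeneous policy suffices. For $|s|<1$, use the rule
$$
a_k=\big(1,\ \operatorname{sgn}(\tilde Y_{k,2}+p(s))\big), \tag{16}
$$
with $\operatorname{sgn}0=1$. Follow it until the first time $\varsigma$ at which
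$$
(x_1-X_{k,1})-|x_2-X_{k,2}|
$$
vanishes, and then use the homogeneous optimal policy. For large $n$ this quantity starts positive. It is even and changes by at most $2$, so it cannot skip zero.

Optional stopping gives $\epsilon\,\mathbb E\varsigma=\mathbb EX_{\varsigma,1}\le x_1$. Also $|x-X_\varsigma|_\infty=x_1-X_{\varsigma,1}$. Lemma 1 therefore yields $\mathbb EN=x_1/\epsilon+O_\epsilon(\sqrt n)$. Thus $D$ and the bracket in (13) are $O_\epsilon(\sqrt n)$.

Compare with the walk that follows (16) forever, which is direct. By Lemma 3, Doob's inequality and the choice of $p(s)$, it satisfies $X_{\lfloor uM\rfloor}/n=u(1,s)+o(1)$ in probability. This holds uniformly in $u\le1$, because the rescaled drift is Lipschitz in $u$. Hence $\mathbb E(M-\varsigma)_+=o(M)$, and (15) may be evaluated on this walk. Lemma 3, followed by $A\to\infty$, gives
$$
\mathcal W/M=\mathbb E\big[Y\operatorname{sgn}(Y+p(s))\big]+o(1)=\Psi(s)+o(1).
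$$
Substitution in (13) completes the proof. ∎

*Proof of Theorem 2.* We average the Bellman equation over space. Theorem 1 will force equality in a convexity bound, and this equality fixes the gradient of the optimal time.

Let $T(x)$ be the optimal time from $x$ to $0$ in a given environment, and let $J=-\nabla T$. Away from the origin, the Bellman equation reads
$$
(1-P)T=\tau-H,\qquad H=\max_a\big(\epsilon\,a\cdot J-\epsilon^2a_1a_2\nabla_{12}T\big)\ge0, \tag{17}
$$
and the optimal actions are the maximizers.

Optimal times obey the triangle inequality. By Lemma 1 and (2), the increments of $T$ are at most $C\epsilon^{-4}$. Subadditivity gives $\mathbb ET(x)=T_\infty(x)=\mu(x)+o(|x|)$ at fixed $\epsilon$, for a norm $\mu$. By Theorem 1,
$$
\mu(1,s)=m/\epsilon-b\,\Psi(s)+o(b).
$$
By convexity this holds uniformly on compact subsets of $(-1,1)$.

Write $\langle\cdot\rangle$ for the average over $\tau$ and over $x\in n\mathcal R\cap\Lambda$. Constants may now depend on $\mathcal R$. We omit errors that vanish as $n\to\infty$ at fixed $\epsilon$. With this convention, $\langle\cdot\rangle$ is translation invariant on bounded fields.

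*Step 1: second differences.* Let $\partial_1$ and $\partial_2$ be the difference operators along $(2,0)$ and $(0,2)$. Then $\nabla_i$ is an average of translates of $\partial_i/2$, and $\nabla_{12}$ is a translate of $\partial_1\partial_2/4$.

Let $\mathsf P$ be $P$ or $P+\epsilon\nabla_1$. The kernel of $\mathsf P^k$ is a product of two binomial laws. By unimodality, the kernel of $\partial_i\mathsf P^k$ has $\ell^1$ norm at most $C(1+k)^{-1/2}$. Splitting $k$ in two, that of $\partial_i\partial_j\mathsf P^k$ has norm at most $C/(1+k)$.

Suppose that $w$ has increments at most $C\epsilon^{-4}$ and that $(1-\mathsf P)w=\text{const}+f$ away from the origin. Write $w=\mathsf P^{k_*}w+\sum_{k<k_*}\mathsf P^k(1-\mathsf P)w$ with $k_*=\lceil\epsilon^{-12}\rceil$. This gives
$$
\langle|\partial_i\partial_jw|\rangle\le C\epsilon^2+C\ell\,\langle|f|\rangle. \tag{18}
$$

*Step 2: the averaged equation.* The field $(1-P)T$ is a sum of differences of translates of bounded fields, so its average is zero. Thus $\langle H\rangle=m$ and $\langle|\tau-H|\rangle\le2m$. Equation (18) gives $\langle|\nabla_{12}T|\rangle\le C\ell$, and then (17) gives
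$$
\langle|J_1|+|J_2|\rangle=m/\epsilon+O(\epsilon\ell).
$$
By summation by parts, the bounded functions $\mathbb E\nabla T(n\,\cdot)$ converge weakly to the gradient of $\mu$. Euler's identity for the homogeneous function $\mu$ then gives $\langle J_1+sJ_2\rangle=\langle\mu(1,s)\rangle$. Subtracting,
$$
\big\langle2(J_1)_-+|J_2|-sJ_2\big\rangle=b\,\langle\Psi(s)\rangle+o(b). \tag{19}
$$
On $\mathcal R$, $|s|$ is bounded away from $1$. Hence $\langle(J_1)_-+|J_2|\rangle\le Cb$.

*Step 3: separation of scales.* Put $w=T-\phi$ and $q=-\nabla w/b$, so that $J=bq+\mathcal E$. We have $|\phi|\le C\epsilon^{-4}$ and
$$
(1-P-\epsilon\nabla_1)w=m+f,\qquad f=\epsilon J_1-H+\psi-\epsilon\mathcal E_1 .
$$
Step 2 and (9) give $\langle|f|\rangle\le C\epsilon b$. By (18),
$$
\langle|q(\cdot+y)-q|\rangle\le C/\ell\qquad\text{for } y\in2\mathbb Z^2,\ |y|\le L/\ell^2. \tag{20}
$$

The field $\mathcal E$ fluctuates on much shorter scales. Truncating $h$ at radius $Le^{-\sqrt\ell}=o(L/\ell^2)$ changes $\mathcal E_i/b$ by $O(\ell^{-1/4})$ in $L^2$. The truncated variable converges in law to $Y$, by Lemma 4 of the SM with $r=\infty$. Let $G$ be bounded and Lipschitz. A variance estimate shows that the average of $G(\mathcal E_i(x+y)/b)$ over the $y$ in (20) tends to $\mathbb EG(Y)$ in $L^2$. Translating by $y$, averaging over $y$ and using (20), we get
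$$
\big\langle G_1(s,\arctan q_1,q_2)\,G(\mathcal E_i/b)\big\rangle=\big\langle G_1(s,\arctan q_1,q_2)\big\rangle\,\mathbb EG(Y)+o(1) \tag{21}
$$
for every bounded Lipschitz $G_1$.

*Step 4: the equality case.* By Step 2, the variables $(s,q_1,q_2,\mathcal E_1/b,\mathcal E_2/b)$ are tight if we allow $q_1=+\infty$. Let $(s,q_1,q_2,Y^1,Y^2)$ be any subsequential limit in law, with $n\to\infty$ first. By (21), each $Y^i$ has the law of $Y$ and is independent of $(s,q)$. Fatou's lemma in (19) gives
$$
2\,\mathbb E(q_1+Y^1)_-+\mathbb E\big[|q_2+Y^2|-sq_2-\Psi(s)\big]\le0.
$$
Given $(s,q)$, both terms have nonnegative conditional mean. The first vanishes only if $q_1=+\infty$, and the second only if $q_2=p(s)$.

It follows that $J_1/b\to+\infty$ and $(J_2-\mathcal E_2^0)/b-p(s)\to0$ in probability. Since $Y$ has no atoms and $\epsilon\langle|\nabla_{12}T|\rangle=o(b)$, we have $\min_i|J_i|>\epsilon|\nabla_{12}T|$ with probability $1-o(1)$. On that event the unique maximizer in (17) is $(\operatorname{sgn}J_1,\operatorname{sgn}J_2)$. This proves (8).

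The second component of (8) equals $+1$ with probability $(1+s)/2+o(1)$, uniformly in $x$. By Lemma 1 the homogeneous action is $(1,\operatorname{sgn}s)$. The formula for $\rho$ follows. ∎

We close with three remarks.

First, for fixed $c_d$ and $R$, the relative saving in (5) depends on the traps only through
$$
\frac\sigma m=\frac{(R-1)\sqrt{c_d(1-c_d)}}{1+(R-1)c_d}.
$$
This is largest at $c_d=1/(R+1)$. The peak found in [1], with the limits taken in the opposite order, thus disappears from the density of change for distant targets. It reappears at the same concentration in the fraction of time saved.

Second, the homogeneous preference between the two actions that approach the target can be too slight to resolve numerically [1]. If these two actions are counted as tied, the Kullback–Leibler definition of [1] and Eq. (8) give $\rho=1-\sqrt{1-s^2}$. This is again independent of the traps.

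Third, Ref. [1] observes that an agent ignorant of the traps should follow the homogeneous policy. That is correct for policies that depend only on position. Memory changes the answer at leading order because the walk is planar. Every logarithmic scale contributes equally to the variance of the Coulomb field, as for random walk in random scenery [11]. A site at distance $\epsilon^{-u}$ has already been visited with probability about $1-u$, the classical hitting law [12]. For a fixed trap law, the walker has therefore already sampled half of that variance on average.

***Conclusion—*** For a distant target and a weak force, under assumption (2), the leading saving in travel time is achieved by thresholding the known part of the Coulomb field of the traps. The sensor range enters only through the random variance (4). This gives exact asymptotic benchmarks both for planning with a map and for learning within a single trip. We prove no rate of convergence. Finite forces remain open, as does the borderline $\beta=1$, where we expect that a map can change the travel time by a factor of order one.

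## Supplemental Material

### 1. The homogeneous medium: proof of Lemma 1

Optional stopping gives $N_h(x)\ge|x|_\infty/\epsilon$.

Put the target at $0$ and push both coordinates towards zero. Then $|X_{k,1}|$ and $|X_{k,2}|$ are independent birth-and-death chains, each with mean return time $1+1/\epsilon$ to zero. On pairs of equal parity, the stationary mass of $(0,0)$ is $2\epsilon^2/(1+\epsilon)^2$. By Kac's formula, its mean return time is at most $2\epsilon^{-2}$. The first step from $(0,0)$ leads to $(1,1)$, so a neighbor can be hit in at most $2\epsilon^{-2}$ steps on average. The graph distance on $\Lambda$ is $|\cdot|_\infty$, whence $N_h(x)\le2\epsilon^{-2}|x|_\infty$.

For the sharper bound, use i.i.d. actions of mean $x/|x|_\infty$ for $\lfloor|x|_\infty/\epsilon\rfloor$ steps. The remaining distance has mean $O_\epsilon(|x|^{1/2})$, and the previous bound applies to it.

Finally let $x_2\ge1$. Run an optimal walk from $(y,x_2+1)$ to $0$. Let a second walk start at $(y,x_2-1)$, mirror the first in the line $z_2=x_2$ until they meet, and follow it afterwards. The first walk must touch that line before it reaches $0$. So the second arrives no later, and it arrives strictly earlier with positive probability. Hence $N_h(y,x_2-1)<N_h(y,x_2+1)$. By (1), $a_2=-1$ is strictly better than $a_2=1$ at $x$, for either value of $a_1$. The other cases follow by symmetry. ∎

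### 2. Fields along a controlled path: proof of Lemma 2

Let $\mathbb P_0$ be the *free law*, under which $X$ is a simple random walk independent of $\tau$ and $\eta$. Given $\mathcal G_k$, the law of the next $t$ pairs $(X_j,\eta_j)$ under any strategy has density
$$
\mathcal D=\prod_{j=k}^{k+t-1}\prod_{i=1}^2\big(1+\epsilon a_{j,i}(X_{j+1}-X_j)_i\big)
$$
with respect to the free law. Successive conditioning gives
$$
\mathbb E_0\mathcal D=1,\qquad\mathbb E_0\mathcal D^4\le e^{14\epsilon^2t}. \tag{S1}
$$
The definition of the queue also gives, for $i\le k$,
$$
X_{k,1}-X_{i,1}\ge\epsilon\delta(k-i)-\epsilon Q_k+\mathcal M_k-\mathcal M_i. \tag{S2}
$$

We need a version of the greedy lattice animal bound [13,14], whose standard proof we recall. Two boxes are adjacent if they share a side or a corner. Let $\xi_I\ge0$ be uniformly bounded variables, with a fixed finite range of dependence and $\mathbb E\xi_I^3\le1$. Then there is an integrable variable $\Xi$ such that
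$$
\sum_{I\in\mathcal A}\xi_I\le C|\mathcal A|+\Xi \tag{S3}
$$
for all finite connected sets $\mathcal A$ that contain the box of the origin.

To see this, split the boxes into finitely many classes within which the $\xi_I$ are independent. Treat one class at a time, setting the other variables to zero. For $j\ge0$, group the boxes into squares of $\lceil8^{j/2}\rceil$ boxes per side. The numbers $\zeta$ of boxes with $\xi_I>2^j$ in the different squares are independent and satisfy $\mathbb Ee^\zeta\le e^7$.

At most $e^{Ck}$ connected sets of $k$ squares contain the origin. A union bound shows that, simultaneously for all such sets, $\sum\zeta\le Ck+\Xi_j$ with $\Xi_j$ integrable. A tour of a spanning tree shows that $\mathcal A$ meets at most $C(1+8^{-j/2}|\mathcal A|)$ squares. Now use $\xi\le1+\sum_j2^j\mathbf 1_{\xi>2^j}$. Only finitely many $j$ occur, and $\sum_j2^j8^{-j/2}<\infty$. This proves (S3).

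*Part (a).* Normalize $\|W\|_*=1$. Since $W\le1+W^{3/2}$, it suffices to treat $\theta=3/2$. The terms with $k<L^2$ contribute $O_\epsilon(1)$.

For $k=j+L^2$, the event $\{k<N,\ Q_k\le2L^2\}$ is contained in $\{j<N,\ Q_j\le4L^2\}$, which belongs to $\mathcal G_j$. Let $I(x)$ be the box of $x$. Hölder's inequality, (S1) and the heat kernel bound $P^{L^2}(0,z)\le CL^{-2}e^{-|z|/L}$ give
$$
\mathbb E\big[W(X_k)^{3/2}\mid\mathcal G_j\big]\le C\big(P^{L^2}W^2(X_j)\big)^{3/4}\le C\sum_{v\in\mathbb Z^2}e^{-3|v|/4}\,\overline W_{I(X_j)+Lv}^{\,3/4}.
$$
Let $n_I=\#\{j<N:Q_j\le4L^2,\ X_j\in I\}$. It remains to bound $\mathbb E\sum_In_I\overline W_{I+Lv}^{\,3/4}$ uniformly in $v$.

If $i\le j$ are both counted by $n_I$, then (S2) gives $\mathcal M_j-\mathcal M_i\le CL-\epsilon\delta(j-i)$. By Azuma's inequality, the expected number of such $j$ given $\mathcal G_i$ is at most $CL^2$. Hence
$$
\mathbb E\sum_In_I^2\le CL^2\,\mathbb EN.
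$$

Let $\mathcal A$ be the set of boxes visited before time $N$. During $L^2$ steps, the maximal displacement has conditional second moment at most $CL^2$. Therefore $\mathbb E|\mathcal A|\le C(1+L^{-2}\mathbb EN)$. Apply (S3) to $\xi_I=\overline W_{I+Lv}^{\,3/2}$, whose joint law does not depend on $v$. This gives
$$
\mathbb E\sum_{I\in\mathcal A}\overline W_{I+Lv}^{\,3/2}\le CL^{-2}\,\mathbb EN+O_\epsilon(1).
$$
The Cauchy–Schwarz inequality completes the proof of (a).

*Part (b).* For independent centered vectors in a Hilbert space, the Rosenthal inequality [15] states that
$$
\mathbb E\Big\|\sum\xi_z\Big\|^{10}\le C\Big(\sum\mathbb E\|\xi_z\|^2\Big)^5+C\sum\mathbb E\|\xi_z\|^{10}.
$$
Apply it to $\xi_z=\omega_zf(\cdot-z)$, with the root-mean-square norm on $I$. There are $O(L^2)$ nonzero terms, and $\|\xi_z\|\le C|\omega_z|\|f\|_2/L$. By (2), $\mathbb E|\omega_z|^{10}\le C\sigma^{18}$. Thus
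$$
\|f*\omega\|_*^{10}\le C\sigma^{10}\|f\|_2^{10}\big(1+(\sigma/L)^8\big),
$$
and $\sigma\le L$ for small $\epsilon$. ∎

### 3. The field uncovered by a free walk

Set
$$
t=\lfloor L^2/\ell\rfloor,\qquad L'=Le^{-\sqrt\ell}.
$$
For $k\ge t$, let $K_k'$ be the set of sites at distance less than $r\vee1$ from $\{X_j:k-t<j\le k\}$, and put
$$
Y_k'=\frac1b\sum_{z\in K_k',\ |z-X_k|\le L'}h(X_k-z)\,(\tau_z-m).
$$
For $r=0$, define $\tilde Y_k$ by the same formula, with $\tau_z$ replaced by the average waiting time observed at $z$ during this window. For $r=0$ and $k<t$, put $\tilde Y_k=0$.

**Lemma 4.** *Under the free law, each component of $Y_t'$ converges in law to $Y$ as $\epsilon\to0$. If $r=0$, then $\mathbb E_0|\tilde Y_t-Y_t'|^2\to0$.*

*Proof.* Recenter at $X_t$ and reverse time. Then $K_t'$ becomes the $(r\vee1)$-neighborhood $K$ of a simple random walk $(S_j)_{j<t}$ started at $0$.

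*Avoidance probabilities.* Let $z_1,\dots,z_k$ satisfy $\log|z_i|/\ell\to u_i$, where the $u_i\in(\gamma,1)$ are distinct. Put $w_i=1-u_i$ and $d_i=u_i-\gamma$. We claim that
$$
\mathbb P_0(z_1,\dots,z_k\notin K)\longrightarrow\mathbb E\exp\Big(-\sum_i\frac{|B_{w_i}|^2}{2d_i}\Big). \tag{S4}
$$
The matrix $\Gamma_{ij}=w_i\wedge w_j+d_i\mathbf 1_{i=j}$ is positive definite. Let $\lambda=\Gamma^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones, and set
$$
f(y)=\sum_j\lambda_j\Big(1-\frac\pi{2\ell}\,\mathfrak a(y-z_j)\Big).
$$
This function is harmonic away from the $z_j$, and $f(0)\to w\cdot\lambda$.

When the walk first enters the disc $|y-z_i|<r\vee1$, the $j$th bracket tends to $1-\gamma$ if $j=i$, and to $1-u_i\vee u_j$ otherwise. In both cases the limit is $\Gamma_{ij}$, so $f\to1$ there. When the walk first leaves a disc about $0$ of radius $\epsilon^{-1+o(1)}$, we have $f\to0$. By optional stopping, the probability of entering one of the small discs before this exit tends to $w\cdot\lambda$.

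With probability tending to one, the walk leaves the disc of radius $L/\ell$ before time $t/2$ and stays in the disc of radius $L$ until time $t$. The left side of (S4) therefore tends to $1-w^{\mathsf T}\Gamma^{-1}\mathbf 1$. The same limit holds with $t/2$ in place of $t$.

Order the $w_i$ increasingly. Then $\Gamma-\mathbf 1w^{\mathsf T}$ is triangular, with diagonal entries $d_i$. Hence
$$
1-w^{\mathsf T}\Gamma^{-1}\mathbf 1=\frac{\det(\Gamma-\mathbf 1w^{\mathsf T})}{\det\Gamma}=\frac{\prod_id_i}{\det\Gamma}. \tag{S5}
$$
Each of the two coordinates of $(B_{w_i})_i$ has covariance matrix $(w_i\wedge w_j)$. The Gaussian integral on the right of (S4) is thus also $\prod_id_i/\det\Gamma$. This proves (S4).

*The conditional variance.* Fix a component $h_i$. The lattice $\Lambda$ has density $1/2$, so for $1\le\varrho\le L'$,
$$
\sum_{|z|\le\varrho}h_i(z)^2=\frac2\pi\log\varrho+O(1).
$$
Give weight $\frac\pi{2\ell}h_i(z)^2$ to each site with $\sigma<|z|\le L'$. The image of these weights under $z\mapsto\log|z|/\ell$ tends to Lebesgue measure on $[\beta,1]$.

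Sites with limiting exponent $u<\gamma$ belong to $K$. By (S4) and bounded convergence, every moment of the total weight outside $K$ converges to the corresponding moment of the integral in (4). These variables are bounded. The total weight $V_\epsilon$ inside $K$ therefore converges in law to $V$.

*The Gaussian limit.* Since $\mathbb E|\omega_z|\le2m$, the sites with $|z|\le\sigma$ contribute at most $C\sigma/b\to0$ to $Y_{t,i}'$ in $L^1$. Given the path, the other terms are independent and centered, with total variance $V_\epsilon$. By (2) and (9), each is bounded by $C\sigma/b$. Their sum thus has conditional characteristic function $e^{-\theta^2V_\epsilon/2}+o(1)$ at each fixed $\theta$, uniformly in the path. This proves the first assertion.

*Estimation from waiting times.* Let $r=0$, and let $n_z$ count the visits of $S$ to $z$. Since $\mathbb E\tau^2\le C\sigma^2$,
$$
\mathbb E_0|\tilde Y_t-Y_t'|^2\le\frac C\ell\sum_{|z|\le L'}|h(z)|^2\,\mathbb E_0\big[n_z^{-1};\,n_z\ge1\big].
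$$
Suppose that $\log|z|/\ell\to u\in(0,1)$. The probabilities of hitting $z$ by time $t/2$ and by time $t$ have the same limit. After a hit before time $t/2$, the number of returns tends to infinity in probability, by recurrence. So the last expectation tends to zero, and bounded convergence finishes the proof. ∎

*The bounds in (7).* For $\beta=\gamma=0$, Eq. (S5) with one and two points gives
$$
\mathbb E(1-V)=\frac12,\qquad \mathbb EV^2=\mathbb E(1-V)^2=\int_0^1\frac{u^2\,du}{2-u}=4\log2-\frac52 .
$$
Since $\Psi(0)=\sqrt{2/\pi}\,\mathbb E\sqrt V$, the ratio of savings is $\kappa=\mathbb E\sqrt V$. The inequalities of Hölder and Jensen give
$$
0.67<(\mathbb EV)^{3/2}(\mathbb EV^2)^{-1/2}\le\kappa\le2^{-1/2}<0.71.
$$

### 4. From the free walk to any direct strategy: proof of Lemma 3

By (11), a direct family has $Q_k=0$ for all but $o(M)$ of the times $k<M$, in expectation. Any $O_\epsilon(1)$ initial times can be ignored.

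*Distant sites.* Let $h^{\rm out}(z)=h(z)\mathbf 1_{|z|>L'}$, so that $\|h^{\rm out}\|_2^2\le C\sqrt\ell$. The part of $Y_k$ due to sites with $|z-X_k|>L'$ is $b^{-1}\mathbb E[(h^{\rm out}*\omega)(X_k)\mid\mathcal F_k]$. Sum its modulus over the times $k<M$ with $Q_k=0$. By Jensen's inequality and Lemma 2, the expectation is at most $C\ell^{-1/4}M+O_\epsilon(1)$.

*Old memories.* The remaining part of $Y_k$ equals $Y_k'$ if $r>L'$. If $r\le L'$, it equals $Y_k'$ unless
$$
|X_j-X_k|\le2L'\quad\text{for some } j\le k-t. \tag{S6}
$$
Fix a large integer $A$. Suppose that $Q_k=0$ and that (S6) holds with $qL^2\le k-j<(q+1)L^2$ for an integer $q\ge A$. By (S2), $\mathcal M$ oscillates by at least $(\delta q-1)L$ during the last $(q+1)L^2$ steps. The maximal Azuma inequality bounds the probability of this by $Ce^{-cq}$. These cases have total probability at most $Ce^{-cA}$.

For $t\le k-j\le AL^2$, Hölder's inequality and (S1) bound the probability by $e^{CA}\pi_A^{3/4}$. Here $\pi_A$ is the probability that simple random walk visits the disc $|z|\le2L'$ during $[t,AL^2]$.

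By the local central limit theorem, the mean number of visits to this disc during $[t,(A+1)L^2]$ is at most $CL'^2\log(A\ell)$. From any point of the disc, the mean number of visits in $L^2$ steps is at least $cL'^2\log(L/L')=cL'^2\sqrt\ell$. The strong Markov property gives
$$
\pi_A\le C\log(A\ell)/\sqrt\ell\to0.
$$
Letting $A\to\infty$ last, we conclude that
$$
\frac1M\,\mathbb E\sum_{t\le k<M}\big(|Y_k-Y_k'|\wedge1\big)=o(1). \tag{S7}
$$

*Averaging.* Let $U_k$ be either $G(Y'_{k,i})$, with $G$ bounded and Lipschitz, or $|\tilde Y_k-Y_k'|\wedge1$ in the case $r=0$. It depends only on the last $t$ pairs $(X_j,\eta_j)$ and on $\tau$ within distance $L'$ of $X_k$. Put $\bar U=\mathbb E_0U_t$ and
$$
W(x)=\mathbb E_0\big[U_t\mathbf 1_{|X_t-x|\le L}\mid\tau,\ X_0=x\big].
$$
The field $W$ is local. Since $t/L^2\to0$, Eq. (S1) gives, uniformly,
$$
\mathbb E[U_k\mid\mathcal G_{k-t}]=W(X_{k-t})+o(1).
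$$

To compute $\mathbb EW(0)^2$, run two independent free walks in the same environment. Their endpoints are more than $2L'$ apart, except with probability $O(L'^2/t)\to0$. On that event the two copies of $U_t$ depend on disjoint parts of the environment. Hence $W(0)-\bar U\to0$ in $L^2$. By boundedness, $\|W-\bar U\|_*\to0$. Lemma 2(a) with $N=M$ now gives
$$
\frac1M\,\mathbb E\sum_{k<M}|W(X_k)-\bar U|=o(1).
$$

The variables $U_k-\mathbb E[U_k\mid\mathcal G_{k-t}]$ are bounded, and they are orthogonal when their indices differ by at least $t$. Their sum over $t\le k<uM$ therefore has $L^2$ norm $O(\sqrt{tM})=o(M)$. It follows that
$$
\mathbb E\,\Big|\frac1M\sum_{t\le k<uM}U_k-u\bar U\Big|=o(1).
$$
Together with Lemma 4 and (S7), this proves Lemma 3 for Lipschitz $G$, both for $Y_k$ and for $\tilde Y_k$. Since $Y$ has no atoms, approximation from above and below by Lipschitz functions gives the general case. ∎
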